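# Generalization Error Bounds for Graph Embedding Using Adaptive Negative Sampling: Optimal Rates in Linear and Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki et al. (2021) bounded the generalization error of graph embedding with negative sampling. Their bound requires independent, identically distributed data, is exponential in the radius in hyperbolic space, and does not reflect the dimension. We prove a bound that needs no assumption on the sampler, so it covers random walks and negatives chosen by the model being trained. The bound is explicit in the number of vertices, the dimension, the radius and the margin of the loss. For smooth losses, a lower bound matches it up to a universal constant once the number of vertices exceeds a polynomial threshold. For Lipschitz losses the gap is at most logarithmic in the dimension. The contribution of negative curvature to the complexity per vertex is at most linear in the radius $R$, and at most $\ln(nR)$ on $n$ vertices.

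## 1 Introduction

Graph embedding places the vertices of a graph in a geometric space so that related vertices lie close together. It is commonly trained by negative sampling [3], which contrasts observed pairs with generated ones. Linear graph embedding (LGE) uses Euclidean or inner product space. Hyperbolic graph embedding (HGE) [4] represents trees more faithfully, which raises the question of how much more it overfits.

Suzuki et al. [1] gave a bound for both settings. It is exponential in the hyperbolic radius and grows with the imbalance of the data, and they left the role of the dimension open. Later work [2] obtained a bound polynomial in the radius, of order $n/\sqrt M$ for $n$ vertices and $M$ samples, and faster rates under a variance condition. For Euclidean triplet comparisons, the VC dimension is known without a margin [7] and with a multiplicative margin [8].

All these results concern i.i.d. samples. In practice, positive pairs often come from a random walk [5], and negative pairs from a sampler that reacts to training [6]. Uniform martingale laws [9, 10] reduce such problems to sequential complexities, which must then be computed for the model at hand.

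We determine the rate for graph embedding under arbitrary sampling. The method is to describe each embedding by a short random message from which every distance can be estimated. We combine PAC-Bayesian chaining [11, 12] with a martingale inequality of the type in [13, 14], and use antithetic multilevel differences [15] to exploit smoothness. The messages draw on Euclidean distance sketches [16], the hierarchical compression of Indyk and Wagner [17], and logarithmic estimators for random projections [18]. The lower bound adapts the block argument of [19]. The main new steps are descriptions of hyperbolic distances with optimal cost at every accuracy and dimension, and the geometric constructions that match them.

The paper makes three contributions.

- We remove the i.i.d. assumption, the exponential factor and the imbalance factor from [1, Theorem 1], and make the dimension explicit (Theorem 1, Corollary 1).
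- We show that the resulting rate is optimal for smooth losses (Theorem 2).
- We show that, at equal radius and unit margin, HGE has the larger worst-case error in low dimension and the smaller one in high dimension (Section 4).

## 2 Preliminary

**Notation** The letters $C,c$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

### 2.1 Graph Embedding

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Let $\mathcal Z$ be Euclidean space $\mathbb R^D$ or hyperbolic space $\mathbb L^D$ of curvature $-1$, with $D\ge2$, distance $\Delta$ and origin $o$. As in [1], embeddings range over
$$\mathcal B_R=\{z\in\mathcal Z^n:\Delta(o,z_i)\le R\text{ for all }i\}.$$
For a pair $e=(i,j)$, put $\Delta_e(z)=\Delta(z_i,z_j)$.

### 2.2 Data distribution

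A sample is a list $s=(e_1,\dots,e_K)$ of $K^+$ positive and $K^-$ negative pairs, where $K=K^++K^-$. The data $s_1,\dots,s_M$ are **any** sequence adapted to a filtration $(\mathcal F_m)$. We write $P_m$ for the conditional law of $s_m$ given $\mathcal F_{m-1}$.

### 2.3 Loss function

The loss of $z$ on $s$ is $l_z(s)=l(\Delta_{e_1}(z),\dots,\Delta_{e_K}(z))$, where $l:\mathbb R^K\to\mathbb R$.

**Assumption 1.** There are $I>0$, $\alpha\in(0,R]$, $\kappa\in[0,\infty]$ and a probability vector $(p_k)$ such that $0\le l\le I$ on $[0,2R]^K$ and, for all $x,y$,
$$|l(x+y)-l(x)|\le\frac I\alpha\Big(\sum_kp_ky_k^2\Big)^{1/2},\qquad |l(x+y)+l(x-y)-2l(x)|\le\frac{\kappa I}{\alpha^2}\sum_kp_ky_k^2 .$$

We call $\alpha$ the *margin*. When $\kappa=\infty$ the second condition is void.

**Example 1.** The loss $I/(1+e^{-(x^+-x^-)/\alpha})$ satisfies Assumption 1 with $\kappa=1$. The logistic loss $\sum_k\ln(1+e^{\pm(x_k-\theta)/t})$, with $0\le\theta\le2R$ and $0<t\le R$, satisfies it with $I=3KR/t$, $\alpha=R$ and $\kappa=R/t$.

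### 2.4 Generalization error

Define
$$\hat{\mathcal R}(z)=\frac1M\sum_{m=1}^Ml_z(s_m),\qquad \mathcal R(z)=\frac1M\sum_{m=1}^MP_ml_z,\qquad \mathcal G=\sup_{z\in\mathcal B_R}|\mathcal R(z)-\hat{\mathcal R}(z)|.$$
Thus $\mathcal R$ is the expected loss on fresh draws from the laws used in training. For i.i.d. data it is the expected risk of [1]. Every empirical risk minimizer $\hat z$ has *excess risk* $\mathcal R(\hat z)-\min_{\mathcal B_R}\mathcal R\le2\mathcal G$.

## 3 Generalization Bounds for Graph Embedding

### 3.1 Complexity per Vertex

Let $R_0=R$ for $\mathbb R^D$ and $R_0=\min\{R,1\}$ for $\mathbb L^D$. For $0<\varepsilon\le R$, define $h=h_1+h_2$ by
$$h_1(\varepsilon)=D\ln\Big(1+\frac{R_0^2}{D\varepsilon^2}\Big),\qquad h_2(\varepsilon)=\begin{cases}\min\Big\{RD,\ \dfrac{R}{\min\{\varepsilon,\varepsilon^2\}},\ \ln(nR)\Big\}&\text{if }\mathcal Z=\mathbb L^D,\ R>1,\\[4pt]0&\text{otherwise.}\end{cases}$$
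The term $h_2$ is the contribution of curvature.

### 3.2 Main Result: Matching Finite Sample Bounds

**Theorem 1.** *Under Assumption 1, for every sampler and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal G\le CI\left(\Lambda\sqrt{\frac{n\,h(\alpha)}M}+\sqrt{\frac{\ln(2/\delta)}M}\right),\qquad\Lambda=\ln\big(2+\min\{D,\kappa\}\big).$$

**Theorem 2.** *Let $0<\alpha\le R$ and $n\ge8(R/\alpha)^2$. For $\mathbb L^D$, also let $n\ge R$. For all $I$ and $M$, there are a sampler and a loss with $K^+=K^-=1$, satisfying Assumption 1 with $\kappa=1$, for which the following holds. With probability at least $1/16$, every empirical risk minimizer has excess risk at least*
$$cI\min\Big\{1,\sqrt{n\,h(\alpha)/M}\Big\}.$$
*The loss is nondecreasing in the positive distance and nonincreasing in the negative distance.*

**Remark 1.** For $\kappa=1$, the two theorems determine the worst-case expected excess risk up to a universal constant, simultaneously in $n,M,D,R,\alpha$ and $I$. In Theorem 1 one may replace $D$ by $\min\{D,n\}$, since $o,z_1,\dots,z_n$ lie in a totally geodesic subspace of dimension at most $n$.

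We now return to the losses of [1]. There the dissimilarity is the squared distance in $\mathbb R^D$, $\mathbb L^D$ or the sphere $\mathbb S^D$, or the negative inner product in $\mathbb I^D=\mathbb R^D$. The loss is $L_k$-Lipschitz in the $k$-th dissimilarity. Put $L=\sum_kL_k$, and let $I_l$ be the difference between the largest and smallest loss over all samples and all $z\in\mathcal B_R$.

**Corollary 1.** *In each of these four spaces, for every sampler, with probability at least $1-\delta$,*
$$\mathcal G\le C\left(LR^2\ln(2D)\sqrt{\frac nM}+I_l\sqrt{\frac{\ln(2/\delta)}M}\right).$$
*For i.i.d. data the factor $\ln(2D)$ can be deleted.*

The last assertion follows from standard tools [22, 23] and is included to complete the comparison.

**Remark 2.** The display in [1, Theorem 1] has $\omega(R)$ where equations (54)–(55) of its proof give $n\omega(R)$. Without the factor $n$, that bound would vanish for $\ln n\ll M\ll n$, when most vertices are unseen. With it, the leading term is of order
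$$\omega(R)\sum_kL_k\sqrt{n\nu_k\ln n}\,\sqrt{n/M}.$$
Here $\omega(R)=4R^2$ for LGE and $\omega(R)=\cosh 2R$ for HGE. The imbalance factors satisfy $n\nu_k\ge1/2$ when pairs have distinct endpoints. Under the hypotheses of [1], Corollary 1 replaces $\omega(R)\sqrt{n\nu_k\ln n}$ by $R^2$. For squared distances, the global bound of [2] has order $LR^2n/\sqrt M$, which is larger by a factor $\sqrt n$. The fast rates of [2] use further assumptions and are not comparable with ours.

Theorem 1 also controls a fixed target risk under dependent sampling. Let $v_0,v_1,\dots$ be a stationary simple random walk on a connected graph, with transition eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Let $s_m$ consist of the positive pair $(v_{m-1},v_m)$ and negative pairs drawn from a fixed law depending on that pair. Put $\mathcal R_*(z)=\mathbb E\,l_z(s_1)$.

**Proposition 1.** *Let $\mathcal K=\sum_{i\ge2}(1-\lambda_i)^{-1}$ be Kemeny's constant. Under Assumption 1,*
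$$\mathbb E\sup_{z\in\mathcal B_R}|\mathcal R_*(z)-\hat{\mathcal R}(z)|\le CI\sqrt{\frac{\Lambda^2nh(\alpha)+\mathcal K}M}.$$

**Example 2.** By the commute time identity [24], $\mathcal K$ is at most the number of edges times the diameter. On a complete binary tree, training on a single walk therefore adds only $O(n\ln n)$ to the numerator.

The proofs are in the supplementary materials.

## 4 Comparison between LGE and HGE

Take $\alpha=\kappa=1$ and $2\le R\le\sqrt{n/8}$. By Theorems 1 and 2, the worst-case expected excess risk is of order $I\min\{1,\sqrt{nh/M}\}$, where $h$ has the following order.

| Space | General $D$ | $D=2$ | $D\ge R^2$ |
|---|---|---|---|
| $\mathbb R^D$ | $D\ln(1+R^2/D)$ | $\ln R$ | $R^2$ |
| $\mathbb L^D$ | $\min\{R,\ln n\}$ | $\min\{R,\ln n\}$ | $\min\{R,\ln n\}$ |

In the plane, HGE can need more data than LGE, though by a factor of at most $C\ln n$. In high dimension the order is reversed. For $R\le\ln n$, the change occurs at $D\asymp R/\ln R$.

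The bias can be taken into account as in [1]. Suppose that every Euclidean embedding has risk at least $\gamma$ above the best hyperbolic risk. Then, with probability at least $1-\delta$, the hyperbolic empirical risk minimizer outperforms all of them once
$$M\ge C(I/\gamma)^2\big(\Lambda^2nh(\alpha)+\ln(2/\delta)\big).$$
The corresponding condition in [1, Proposition 2] is exponential in $R$.

## 5 Conclusion

Graph embedding generalizes under arbitrary sampling, at a rate governed by the explicit function $h$. Three limitations remain. We have not determined the optimal factor $\Lambda$ for nonsmooth losses. The lower bound concerns empirical risk minimization with a worst-case sampler and loss, so particular instances may be easier. Finally, we have not computed the universal constants.

# Supplementary Materials

## A Notation

A *code of cost $H$* consists of a prior $\pi$ and laws $(Q_z)_{z\in\mathcal B_R}$ on a common space, with $\mathrm{KL}(Q_z\|\pi)\le H$. A draw $\omega\sim Q_z$ is a *message*. Codes do not depend on the data, and costs add for independent messages.

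A message may begin with a *header*, which is a function of $z$ taking at most $N$ values. By the chain rule for KL, the header costs $\ln N$, and the prior for the remaining *body* may depend on it.

An *$\varepsilon$-sketch* is a code with functions $F_e(\omega)$ such that $\|F_e-\Delta_e(z)\|_2\le C\varepsilon$ under $Q_z$, for all $e$ and $z$.

An *averaging scheme* of scale $\beta$ and costs $(b_0,b)$ has a header of cost $nb_0$ and a body of cost $nb$. For each pair $e$, it provides a statistic $Y_e$ of the message, with values in a convex subset of $\mathbb R$ or $\mathbb R^2$. It also provides a $C^2$ function $\Phi_e$ on that set, determined by the header, such that
$$\Phi_e(\mathbb EY_e)=\Delta_e(z),\quad\|Y_e-\mathbb EY_e\|_4\le C\beta,\quad|\nabla\Phi_e|\le C,\quad|\nabla^2\Phi_e|\le C/\beta. \tag{1}$$
For $\varepsilon\le\beta$, send the header and $r=\lceil\beta^2/\varepsilon^2\rceil$ independent bodies, and apply $\Phi_e$ to the average of the statistics. This gives an $\varepsilon$-sketch of cost $n(b_0+rb)$.

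Pairs $(i,i)$ are always decoded as $0$, so the constructions below treat only $i\ne j$. We use two classical facts.

- **Crofton's formula** (see [20] for the hyperbolic case). Euclidean, spherical and hyperbolic spaces carry a locally finite, isometry-invariant measure $\mu$ on totally geodesic hyperplanes with $\mu\{w:w\text{ separates }x,y\}=\Delta(x,y)$. The hyperplanes through a given point form a null set.
- **Schoenberg's theorem** [21]. For Euclidean points $x_i$ and $0<a\le2$, the matrix $\Gamma^{(a)}_{ij}=\frac12(|x_i|^a+|x_j|^a-|x_i-x_j|^a)$ is positive semidefinite.

## B Proof of Theorem 1

For a function $f$ of a sample, let $X(f)=\frac1M\sum_m(P_mf-f(s_m))$. Then $\mathcal G=\sup_z|X(l_z)|$. We state two lemmata, deduce the theorem, and then prove them.

**Lemma 1.** *Fix a code of cost $H$ and a function $g(\omega,s)$ with $\mathbb E_{Q_z}g(\omega,s)^2\le v^2$ for all $z,s$. For $t>0$, with probability at least $1-2e^{-t}$,*
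$$\sup_z|X(\mathbb E_{Q_z}g)|\le2v\sqrt{(H+t)/M}.$$

Call $\varepsilon$ *coarse* if $\varepsilon>R_0$, *intermediate* if $R_0/\sqrt D<\varepsilon\le R_0$, and *fine* if $\varepsilon\le R_0/\sqrt D$.

**Lemma 2.** *For every $\varepsilon\in(0,R]$ there is an $\varepsilon$-sketch of cost $Cnh(\varepsilon)$. For intermediate $\varepsilon$, it comes from an averaging scheme of scale $R_0$.*

*Proof of Theorem 1.* Let $\varepsilon_k=2^{-k}\alpha$. Let $F^k(s)\in\mathbb R^K$ be the vector decoded from the $\varepsilon_k$-sketch, and put $l^k_z(s)=\mathbb E\,l(F^k(s))$. Then $l_z^k\to l_z$ on the finite set of samples, so
$$X(l_z)=X(l_z^0)+\sum_{k\ge1}X(l_z^k-l_z^{k-1}). \tag{2}$$
For the first term take $g=l(F^0)$. For term $k\ge1$ take $g=l(F^k)-l(F^{k-1})$, with independent messages. By Assumption 1, and since $h$ is nonincreasing, Lemma 1 applies with $v_k=CI2^{-k}$ and $H_k=Cnh(\varepsilon_k)$.

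Choose $t_k=\ln(2/\delta)+k+1$. A union bound gives, with probability at least $1-\delta$,
$$\mathcal G\le\frac{CI}{\sqrt M}\Big(\sum_{k\ge0}2^{-k}\sqrt{H_k}+\sqrt{\ln(2/\delta)}\Big). \tag{3}$$

From the definition, $h\ge\ln2$ and $\varepsilon^2h(\varepsilon)$ is nondecreasing. Hence every term of the sum is at most $C\sqrt{nh(\alpha)}$. We treat the three ranges separately.

- For coarse $\varepsilon_k$ we have $h(\varepsilon_k)\le1+2^kh_2(\alpha)\le C2^kh(\alpha)$. These terms sum to at most $C\sqrt{nh(\alpha)}$.
- For fine $\varepsilon$ we have $h_1(\varepsilon)\ge D\ln2$, and $h_2$ is constant. So $h(2^{-j}\varepsilon)\le(1+2j)h(\varepsilon)$, and the fine terms sum to at most a constant times the first of them.
- There are at most $1+\log_2\sqrt D$ intermediate terms.

This proves the theorem with $\Lambda=\ln(2+D)$. It also proves it with $\Lambda=\ln(2+\kappa)$, unless there are more than $J=1+\lceil\log_2(1+\kappa)\rceil$ intermediate terms.

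In that remaining case, stop (2) at the $J$-th intermediate scale $\varepsilon=\varepsilon_{k_*}$. Then $\varepsilon\le R_0$ and $\kappa\varepsilon\le\alpha$. Its sketch averages $r\ge R_0^2/\varepsilon^2$ bodies. Continue the telescoping sum using $2r,4r,\dots$ bodies of the same scheme, so that the limit is again $l_z$.

Let $A$ and $B$ be the averages of two independent batches of $2^jr$ bodies, and write $\Phi(A)=(\Phi_{e_k}(A_{e_k}))_{k\le K}$. The increment from $2^jr$ to $2^{j+1}r$ bodies is the expectation of
$$g=l\big(\Phi(\tfrac{A+B}2)\big)-\tfrac12l(\Phi(A))-\tfrac12l(\Phi(B)).$$
Add and subtract $l\big(\frac{\Phi(A)+\Phi(B)}2\big)$. By (1) and both parts of Assumption 1,
$$|g|\le\frac{CI}\alpha\Big(\frac1{R_0}+\frac\kappa\alpha\Big)\Big(\sum_kp_k|A_{e_k}-B_{e_k}|^4\Big)^{1/2}.$$
Independence and (1) give $\mathbb E|A_e-B_e|^4\le C\varepsilon^44^{-j}$. Since $1/R_0+\kappa/\alpha\le2/\varepsilon$, we obtain $\|g\|_2\le CI2^{-k_*-j}$. The cost is at most $C2^jnh(\varepsilon)$.

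Thus (3) holds with $H_{k_*+1+j}=C2^jnh(\varepsilon)$ for $j\ge0$. These terms sum to at most $C2^{-k_*}\sqrt{nh(\varepsilon)}\le C\sqrt{nh(\alpha)}$. The earlier terms sum to at most $CJ\sqrt{nh(\alpha)}$. ∎

*Proof of Lemma 1.* For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Apply this with $x=-\lambda g(\omega,s_m)$, take conditional expectations successively, and use $1+y\le e^y$. This shows that
$$W(\omega)=\exp\Big(\lambda MX(g(\omega,\cdot))-\frac{\lambda^2}2\sum_m\big[g(\omega,s_m)^2+P_mg(\omega,\cdot)^2\big]\Big)$$
has expectation at most $1$ for each $\omega$. By Markov's inequality, $\int W\,d\pi\le e^t$ with probability at least $1-e^{-t}$.

On that event, the Donsker–Varadhan inequality $\mathbb E_Q\ln W\le\mathrm{KL}(Q\|\pi)+\ln\int W\,d\pi$ gives, for all $z$,
$$\lambda MX(\mathbb E_{Q_z}g)\le H+t+\lambda^2Mv^2.$$
Take $\lambda=v^{-1}\sqrt{(H+t)/M}$, and repeat with $-g$. ∎

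## C Proof of Lemma 2

We need two constructions. The first refines approximate positions at a cost independent of the dimension.

**Lemma 3.** *Let $0<\beta\le R_0$. Suppose that a header of cost $nb_0$ specifies points $o_i$ in the ball of radius $R$ with $\Delta(o_i,z_i)\le\beta$. Then there is an averaging scheme of scale $\beta$ and costs $(b_0,C)$.*

*Proof.* Regard $\mathcal Z$ as a totally geodesic subspace of the space of dimension $D+1\ge3$. Let $\Pi$ be a Poisson process of intensity $\mu/\beta$ on the hyperplanes meeting the ball of radius $R$. The body consists of $\Pi$ and the sets
$$W_i=\{w\in\Pi:w\text{ separates }o_i,z_i\}.$$
Together with the header, these determine the side of every $w\in\Pi$ on which each $z_i$ lies. We may therefore define
$$Y_{ij}=\Delta(o_i,o_j)+\beta\sum_{w\in\Pi}\big(\mathbf 1\{w\text{ separates }z_i,z_j\}-\mathbf 1\{w\text{ separates }o_i,o_j\}\big).$$
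Crofton's formula gives $\mathbb EY_{ij}=\Delta(z_i,z_j)$. Also $|Y_{ij}-\mathbb EY_{ij}|\le\beta(2+|W_i|+|W_j|)$, and each $|W_i|$ is Poisson with mean at most $1$. So (1) holds with $\Phi_e$ the identity.

It remains to bound the cost. Fix $i$. Let $q_t(w)\le1/2$ be the probability that $w$ separates $o_i$ from a uniform point at distance $t$ from $o_i$. This is nondecreasing in $t$, and $\int q_t\,d\mu=t$.

Under the prior, $\Pi$ has the same law, and each $w\in\Pi$ joins $W_i$ independently with probability $q=q_\beta(w)$. Campbell's formula, rotation invariance about $o_i$, and $-\ln(1-q)\le2q$ bound the contribution of $W_i$ to the KL divergence by
$$\frac1\beta\int\Big(q_{\Delta(o_i,z_i)}\ln\frac1q+2q\Big)d\mu\le\frac1\beta\int\Big(q\ln\frac1q+2q\Big)d\mu\le\frac C\beta\int q^{4/5}d\mu.$$

Let $T(x)=\mathbb P(\theta_1>x)$ for a uniform unit vector $\theta\in\mathbb R^{D+1}$. If $w$ is at distance $u$ from $o_i$, then $q_t(w)=T(u/t)$ in Euclidean space. In hyperbolic space, the Klein model gives $q_t(w)=T(\tanh u/\tanh t)$.

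The density of $\theta_1$ is proportional to $(1-x^2)^{(D-2)/2}$, which is log-concave. Hence $T$ is log-concave, and $T(x)^{4/5}\le2T(4x/5)$. Therefore $q^{4/5}\le2q_{t'}$, where $t'=\frac54\beta$ in the Euclidean case and $\tanh t'=\frac54\tanh\beta$ in the hyperbolic case. In the latter case $\beta\le1$ and $\frac54\tanh1<1$, so again $t'\le C\beta$. The contribution of $W_i$ is thus at most $Ct'/\beta\le C$. ∎

The second construction adds noise that is small relative to every pairwise distance.

**Lemma 4.** *Suppose that $z$ determines symmetric weights $w_{ij}$ from a fixed set of $J$ powers of two. Suppose also that it determines the joint law of random points $X_i\in\mathbb R^d$ with $\mathbb E|X_i-X_j|^2\le w_{ij}^2$. Let $\sigma>0$. There are a header of cost $n\ln(nJ)$ and a body of cost $\frac{nd}2\ln\big(3+\frac1{d\sigma^2}\big)$ that determine all the vectors*
$$X_i-X_j+\sigma(N_i-N_j).$$
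*Here $N$ is independent of $X$, and $N_i-N_j\sim\mathcal N(0,\tau_{ij}\mathrm{Id})$. The numbers $\tau_{ij}$ are determined by the header and satisfy $0<\tau_{ij}\le3w_{ij}^2$.*

*Proof.* The header is a minimum spanning tree for $w$, rooted at vertex $1$, with its edge weights. For $i\ne1$, let $i^*$ be the parent of $i$ and put $w_i=w_{ii^*}$. Let $A_i$ be the component of $i$ in the forest of tree edges of weight less than $w_i$. Its top vertex is $i$. With independent standard Gaussian vectors $\zeta_i$, put
$$N_j=\sum_{i:\,j\in A_i}w_i\zeta_i.$$

If $A_i$ contains exactly one of $j,k$, then the tree path between them has an edge of weight at least $w_i$. Minimality of the tree gives $w_i\le w_{jk}$. For each weight, a vertex belongs to at most one $A_i$ of that weight. Hence
$$\tau_{jk}\le2w_{jk}^2\sum_{a\ge0}4^{-a}\le3w_{jk}^2.$$

The body lists $(X_i-X_{i^*}+\sigma(N_i-N_{i^*}))/w_i$ for $i\ne1$. Summing along tree paths recovers all the differences.

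The vector $(N_i-N_{i^*})/w_i$ equals $\zeta_i$ plus terms indexed by proper ancestors of $i$. The map from $\zeta$ to these vectors is therefore triangular with unit diagonal. Their covariance has determinant $1$ and diagonal at most $3$. In particular, $\tau_{jk}>0$ for $j\ne k$.

Take the prior $\mathcal N(0,(3\sigma^2+1/d)\mathrm{Id})$. Apply the Gaussian KL formula conditionally on $X$, and then convexity of KL. The cost is at most
$$\frac{n-1}2\Big(\frac{3d\sigma^2+1}{3\sigma^2+1/d}-d+d\ln\frac{3\sigma^2+1/d}{\sigma^2}\Big)=\frac{(n-1)d}2\ln\Big(3+\frac1{d\sigma^2}\Big).\qquad∎$$

*Proof of Lemma 2.* For $\beta\le R$, a volume comparison gives a $\beta$-net of the ball whose log-cardinality is at most
$$D\ln(1+2R/\beta)\ \text{ in }\mathbb R^D,\qquad D\ln(1+2R/\beta)+2RD\ \text{ in }\mathbb L^D. \tag{4}$$
For the second bound, the hyperbolic ball volume $V(t)$ satisfies
$$\frac{V(t)}{\sinh^Dt}\propto\int_0^1\frac{y^{D-1}\,dy}{\sqrt{1+y^2\sinh^2t}},$$
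which decreases in $t$. Apply this to $V(R+\beta/2)/V(\beta/2)$ and use $t\le\sinh t\le te^t$.

**The case $R=R_0$.** For intermediate $\varepsilon$, use Lemma 3 with $o_i=o$ and $\beta=R$. The cost is at most $CnR^2/\varepsilon^2\le Cnh_1(\varepsilon)$. For fine $\varepsilon$, take $\beta=\varepsilon\sqrt D$, choose the $o_i$ from the net, and send $D$ bodies. By (4), the cost is at most $Cnh_1(\varepsilon)$.

**The case $\mathcal Z=\mathbb L^D$, $R>1$.** Let $x_i$ be the coordinates of $z_i$ in the Poincaré ball centred at $o$. Put
$$\rho_{ij}=|x_i-x_j|,\qquad\eta=e^{-R},\qquad\gamma_i=\ln\cosh\tfrac{\Delta(o,z_i)}2\in[0,R/2].$$
The distance formula $\sinh(\Delta(z_i,z_j)/2)=\rho_{ij}e^{\gamma_i+\gamma_j}$ becomes
$$\Delta(z_i,z_j)=\Psi\big(\ln(\rho_{ij}+\eta),\gamma_i+\gamma_j\big),\qquad\Psi(a,b)=2\operatorname{arsinh}(e^{a+b}-e^{b-R}). \tag{5}$$
On $\mathbb R\times[0,R+2]$, the first and second partial derivatives of $u=e^{a+b}-e^{b-R}$ are bounded in absolute value by $|u|+e^2$. The $k$-th derivative of $\operatorname{arsinh}$ is $O((1+|u|)^{-k})$ for $k=1,2$. Hence the first and second derivatives of $\Psi$ are universally bounded there.

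In each range we give two constructions and use the cheaper one. We omit the subscripts of $\rho,w,\tau$.

*Intermediate $\varepsilon$.* Here $h_2(\varepsilon)=\min\{R/\varepsilon^2,\ln(nR)\}$ and $h_1(\varepsilon)\ge c/\varepsilon^2$.

Put $\lfloor\gamma_i\rfloor$ in the header, at cost $n\ln(1+R)$. Each body spends one bit per vertex on an unbiased random rounding $\tilde\gamma_i$ of $\gamma_i$ to an adjacent integer. Let
$$G\sim\mathcal N(0,\Sigma),\qquad\Sigma=\Gamma^{(2)}+2\eta\Gamma^{(1)}+\tfrac12\eta^2\mathrm{Id}.$$
Then $G_i-G_j\sim\mathcal N(0,(\rho+\eta)^2)$. Any covariance $\Sigma\succeq t\,\mathrm{Id}$ with diagonal at most $4$ satisfies
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,4\,\mathrm{Id})\big)\le\tfrac n2\ln(4/t), \tag{6}$$
so sending $G$ costs at most $CnR$. With $\zeta$ a standard Gaussian, set
$$Y_{ij}=\big(\ln|G_i-G_j|-\mathbb E\ln|\zeta|,\ \tilde\gamma_i+\tilde\gamma_j\big).$$
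Its mean is the argument of $\Psi$ in (5). Its centred fourth moment is bounded because $\ln|\zeta|\in L^4$. This is a scheme of scale $1$, and the resulting sketch costs at most $CnR/\varepsilon^2$.

Alternatively, send $G$ through Lemma 4 with $d=1$ and $\sigma=1/4$. Take $w$ to be the least power of two that is at least $\rho+\eta$, so that $J\le CR$. The decoded difference is a centred Gaussian of variance $(\rho+\eta)^2+\tau/16$, and $\tau/16\le(\rho+\eta)^2$. Use it in place of $G_i-G_j$.

Fix a $C^2$ function $\chi$ on $\mathbb R$ with bounded first and second derivatives that equals $\frac12\ln(1-e^{-2x})$ for $x\ge\frac12\ln2$. Then (1) holds with
$$\Phi_{ij}(a,b)=\Psi\big(a+\chi(a-\tfrac12\ln(\tau/16)),\,b\big).$$
This scheme has scale $1$ and costs $(C\ln(nR),C)$. Its sketch costs at most $Cn(\ln(nR)+\varepsilon^{-2})$.

*Coarse $\varepsilon$.* Here $h_2(\varepsilon)=\min\{R/\varepsilon,\ln(nR)\}$. One body of the last scheme gives error $C\le C\varepsilon$ at cost $Cn\ln(nR)$.

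Alternatively, put $a=1/\varepsilon$. Send $G\sim\mathcal N(0,\Gamma^{(a)}+\frac12\eta^a\mathrm{Id})$ and each $\gamma_i$ rounded down to a multiple of $\varepsilon$. By (6), the cost is at most $CnR/\varepsilon$. The variable $2\varepsilon\ln|G_i-G_j|$ has the law of $\varepsilon\ln(\rho^a+\eta^a)+2\varepsilon\ln|\zeta|$. Both $\varepsilon\ln(\rho^a+\eta^a)$ and $\ln(\rho+\eta)$ lie within $\varepsilon\ln2$ of $\ln\max\{\rho,\eta\}$. Both arguments in (5) are therefore estimated with $L^2$ error $C\varepsilon$, and so is the distance.

*Fine $\varepsilon$.* Here $h_2(\varepsilon)=\min\{RD,\ln(nR)\}$. Lemma 3 with $\beta=\varepsilon\sqrt D$ and the net (4) gives cost $Cn(h_1(\varepsilon)+RD)$.

Alternatively, apply Lemma 4 to $X_i=x_i$ with $d=D$ and $\sigma=\varepsilon$. Take $w$ to be the least power of two that is at least $\rho+\varepsilon\eta$, so that $J\le C(R+\ln(1/\varepsilon))$. Also send each $\gamma_i$ rounded down to a multiple of $\varepsilon$. Since $\ln(1/\varepsilon)\le h_1(\varepsilon)$, the total cost is at most $Cn(h_1(\varepsilon)+\ln(nR))$.

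Let $S$ be the squared length of the decoded difference minus $D\varepsilon^2\tau$. Then
$$\mathbb ES=\rho^2,\qquad\operatorname{Var}S=4\varepsilon^2\tau\rho^2+2D\varepsilon^4\tau^2\le10\varepsilon^2\tau w^2.$$
Put $\tilde\rho=\sqrt{\max\{S,0\}}$. There are two cases.

- If $\rho\ge\varepsilon\eta$, then $w\le4\rho$, and $|\tilde\rho-\rho|\le|S-\rho^2|/\rho$ gives $\|\tilde\rho-\rho\|_2\le C\varepsilon\sqrt\tau$.
- Otherwise $w\le4\varepsilon\eta$, and $|\tilde\rho-\rho|^2\le|S-\rho^2|$ gives $\|\tilde\rho-\rho\|_2\le C\varepsilon\eta$.

The number $t=\max\{\eta,\sqrt{\tau/12}\}$ is determined by the header and is at most $\rho+\eta$. Since $x\mapsto\ln\max\{x,t\}$ is $1/t$-Lipschitz, $\ln\max\{\tilde\rho+\eta,t\}$ estimates $\ln(\rho+\eta)$ with $L^2$ error $C\varepsilon$. Now apply (5). ∎

## D Proof of Theorem 2

A *question* is an ordered pair $(a^+,a^-)$ of points in the ball of radius $R$. A *search tree of margin $\theta$* is a complete binary tree with a question at each internal node and a point of the ball at each leaf. Whenever the path to a leaf turns in direction $\sigma\in\{+,-\}$ at a question, the leaf's point must be closer to $a^\sigma$ than to $a^{-\sigma}$ by at least $\theta$.

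**Lemma 5.** *Under the hypotheses of Theorem 2, there is a search tree of margin $\alpha/70$ and depth at least $\max\{1,ch(\alpha)\}$ that uses at most $n/4$ distinct questions.*

*Proof of Theorem 2.* Fix a nondecreasing $C^2$ function $\phi$ that vanishes on $(-\infty,-1]$ and satisfies $\phi(-x)=1-\phi(x)$. Set
$$l(x^+,x^-)=c_0I\,\phi\big(70(x^+-x^-)/\alpha\big).$$
For a small universal $c_0$, Assumption 1 holds with $\kappa=1$ and $p=(\frac12,\frac12)$.

Take the tree of Lemma 5, of depth $N$. Give each distinct question its own two vertices, also denoted $a^+,a^-$. At least $\lceil n/2\rceil$ vertices remain. These descend the tree one after another, for a total of $T=\min\{M,\lceil n/2\rceil N\}$ steps. Each step uses a block of $b=\lfloor M/T\rfloor$ samples. Put $\xi=1/(8\sqrt b)$.

When vertex $v$ is at question $(a^+,a^-)$, the samples of the block are drawn independently as follows. With probability $(1+\xi)/2$, the positive pair is $(v,a^+)$ and the negative pair is $(v,a^-)$. Otherwise the two are swapped. Call the block *misleading* if swapped samples form a strict majority. The vertex turns $-$ after a misleading block and $+$ otherwise. The last $M-bT$ samples have equal positive and negative pairs, so their loss is constant.

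For a given block, write
$$f(z)=\phi\big(70(\Delta_{(v,a^+)}(z)-\Delta_{(v,a^-)}(z))/\alpha\big).$$
An unswapped sample has loss $c_0If$ and a swapped one has loss $c_0I(1-f)$.

Place the question vertices at their points in the search tree, and every other vertex at a leaf below its final node. This embedding has $f=1$ on misleading blocks and $f=0$ on the others, so it minimizes the empirical loss of each block separately. Every empirical risk minimizer must do the same, and thus has $f=1$ on every misleading block.

The conditional expected loss of a sample in a block is $c_0I((1-\xi)/2+\xi f)$. We can achieve $f=0$ on all blocks by placing every $a^-$ at distance $R$ from $o$ and all other vertices at $o$. If $U$ blocks are misleading, the excess risk is therefore at least $c_0I\xi bU/M$.

For fair coins, a block is misleading with probability at least $1/4$. By Pinsker's inequality, the bias changes this by at most $\xi\sqrt{b/2}<1/8$. Hence $\mathbb EU\ge T/8$. Since $U\le T$, it follows that $\mathbb P(U\ge T/16)\ge1/16$. Finally, $bT\ge M/2$ and $\xi\ge\frac18\sqrt{T/M}$, so on this event the excess risk is at least $c_0I\sqrt{T/M}/256$. ∎

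*Proof of Lemma 5.* **Bisection in $\mathbb R^D$.** Put
$$d=\min\{D,\lfloor R^2/\alpha^2\rfloor\},\qquad b=1+\Big\lfloor\log_2\frac R{\alpha\sqrt d}\Big\rfloor.$$
The leaves are the points $y\in\mathbb R^d$ whose coordinates lie in a centred grid of $2^b$ values with spacing $\alpha/4$. They satisfy $|y|\le R/4$.

Find each coordinate by bisection. To compare $y_i$ with a midpoint $t$ of adjacent grid values, ask the question $a^\pm=(t\pm R/4)\mathbf e_i$. The squared distances differ by $R|y_i-t|\ge R\alpha/8$, and both distances are at most $3R/4$. So the margin is at least $\alpha/12$.

There are fewer than $d2^b\le2(R/\alpha)^2\le n/4$ distinct questions. The depth $db$ is at least $ch_1(\alpha)$. Indeed, if $d=D$ then $b\ge c\ln(1+R^2/(D\alpha^2))$, and otherwise $d\ge R^2/(2\alpha^2)\ge h_1(\alpha)/2$.

**Bisection in $\mathbb L^D$.** Use the half-space model with $o=(0,1)$, in which
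$$\cosh\Delta((u,t),(u',t'))=\frac{|u-u'|^2+t^2+t'^2}{2tt'}. \tag{7}$$
Let $\alpha'=\min\{\alpha,1\}$. Place the Euclidean tree with parameters $(D-1,R_0,\alpha')$ on the horosphere $t=1$, where $\Delta=2\operatorname{arsinh}(|u-u'|/2)$. This function of $|u-u'|$ has derivative in $[0.9,1]$ on $[0,3/4]$. The tree therefore stays in the ball and has margin $\alpha'/14$ and depth at least $ch_1(\alpha')$. It has at most $n/4$ questions because $R_0/\alpha'\le R/\alpha$.

If $R<5$, then $\alpha'\ge\alpha/5$ and $h_2(\alpha)\le5\min\{D,\alpha'^{-2}\}\le Ch_1(\alpha')$, so this tree suffices.

**A multiscale tree for $R\ge5$.** Choose parameters as follows.

- If $\alpha\le1$, take $q=1/4$ and $d=\min\{D-1,\lfloor\alpha^{-2}\rfloor\}$.
- If $\alpha>1$, take $q=\min\{1/4,e^{-\alpha/3}\}$ and $d=1$.

Let $N=\lfloor R/(3\ln(1/q))\rfloor\ge1$. The leaves are the points $(u,q^{N+1})$ with
$$u=\sum_{k=1}^Nq^k\sigma_k/\sqrt d,\qquad\sigma_k\in\{\pm1\}^d.$$
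Read the signs in order of increasing $k$. If $u'$ is the partial sum through $k-1$, the question for $\sigma_{k,i}$ is $a^\pm=(u'\pm q^k\mathbf e_i,\,q^{k+1})$.

All these points have horizontal norm at most $1/3$ and height in $[q^{N+1},1/16]$. By (7), their distance from $o$ is at most $\ln(2q^{-N-1})\le3N\ln(1/q)\le R$.

Write $y=q^{-k}(u-u')=(\sigma_k+\vartheta)/\sqrt d$, where each coordinate of $\vartheta$ has absolute value at most $4q/3\le1/3$. After division by $q^{2k}$, the numerators in (7) for the two points of the question are
$$A_{\rm near}=|y-\sigma_{k,i}\mathbf e_i|^2+q^2+q^{2(N+1-k)}<3,\qquad A_{\rm far}=A_{\rm near}+4|y_i|\ge A_{\rm near}+\frac8{3\sqrt d}.$$
The denominators agree, and $\ln\cosh$ is increasing and $1$-Lipschitz on $[0,\infty)$. So the margin is at least $\ln(A_{\rm far}/A_{\rm near})$.

For $\alpha\le1$, this is at least $\ln(1+8/(9\sqrt d))\ge1/(2\sqrt d)\ge\alpha/2$. For $\alpha>1$, we have $d=1$ and $A_{\rm near}\le4q^2$, so it is at least $\ln(1/q)\ge\alpha/3$.

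The depth is $dN\ge cR\min\{D,1/\min\{\alpha,\alpha^2\}\}$. If this exceeds $\lfloor\log_2(n/4)\rfloor\ge1$, truncate the tree at that depth and label each new leaf by one of its descendants. The result has at most $n/4$ questions. Its depth is at least $ch_2(\alpha)$, since $\ln(nR)\le2\ln n$.

For $\alpha>1$ this tree suffices, because $h_1(\alpha)\le1$. For $\alpha\le1$, take the deeper of this tree and the bisection tree. ∎

## E Proof of Corollary 1

In each space, the dissimilarity is a $CR$-Lipschitz function of one or two distances within a Euclidean or hyperbolic ball of radius $R$.

- For $\mathbb R^D$ and $\mathbb L^D$ it is $\Delta^2$.
- For $\mathbb I^D$ it is $(|z-z'|^2-|z+z'|^2)/4$.
- For $\mathbb S^D\subset\mathbb R^{D+1}$ with $R\le1$ it is $4\arcsin^2(|z-z'|/2)$, where $|z-z'|\le2\sin1$.
- For $\mathbb S^D$ with $R>1$ it is $4\arg^2(|z+z'|+\mathrm i|z-z'|)$, where the complex number has modulus $2$.

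Where $z+z'$ occurs, add a vertex for each $-z_i$ and double the pairs in each sample.

On attainable distance vectors, the loss is then $C_1RL$-Lipschitz in the norm of Assumption 1, with weights proportional to the $L_k$. In particular, $I_l\le2C_1R^2L$. We may assume $I_l>0$. Subtract the minimum, extend by McShane's theorem, and clip to $[0,I_l]$. Assumption 1 now holds with $I=I_l$, $\alpha=I_l/(2C_1RL)\le R$ and $\kappa=\infty$. Since $\alpha^2h(\alpha)\le R^2h(R)\le2R^2$, Theorem 1 gives the first assertion.

For i.i.d. data, symmetrization and McDiarmid's inequality reduce the claim to
$$\mathbb E\sup_z\sum_m\sigma_ml_z(s_m)\le CLR^2\sqrt{nM},$$
where the $\sigma$'s are independent signs. Let $x_{ij}(z)$ be the intrinsic distance, or $-\langle z_i,z_j\rangle/R$ for $\mathbb I^D$. Put $a_k=4R\sqrt{LL_k}$. By Cauchy–Schwarz, the loss is $1$-Lipschitz in the Euclidean norm of $(a_kx_{e_k})_k$. Maurer's vector contraction inequality [22] therefore bounds the left side by
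$$\sqrt2\,\mathbb E\sup_z\sum_{m,k}\sigma_{mk}a_kx_{e_{mk}}(z).$$

By Crofton's formula, each distance equals $|f_i-f_j|^2$ for vectors $f_i\in L^2(\mu)$ with $|f_i|^2\le R$. In all four spaces we can thus write $x_{ij}=\langle u_i,v_j\rangle$ with $|u_i|,|v_j|\le2\sqrt R$. By Grothendieck's inequality, as used in [23], such a matrix lies in $CR$ times the convex hull of the rank-one sign matrices. There are at most $4^n$ of these. The sub-Gaussian maximal inequality now gives the bound $CR\,(nM\sum_ka_k^2)^{1/2}\le CLR^2\sqrt{nM}$. ∎

## F Proof of Proposition 1

Integrating Theorem 1 gives $\mathbb E\mathcal G\le CI\Lambda\sqrt{nh(\alpha)/M}$.

Let $\pi$ be the stationary law, $A$ the transition matrix, and $\hat\pi$ the empirical law of $v_0,\dots,v_{M-1}$. Since $P_m$ depends only on $v_{m-1}$,
$$\sup_z|\mathcal R(z)-\mathcal R_*(z)|\le I\sum_v|\hat\pi_v-\pi_v|.$$
By Cauchy–Schwarz and stationarity,
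$$\mathbb E\Big(\sum_v|\hat\pi_v-\pi_v|\Big)^2\le\sum_v\frac{\operatorname{Var}\hat\pi_v}{\pi_v}=\frac1{M^2}\sum_{m,m'}\big(\operatorname{tr}A^{|m-m'|}-1\big)=\frac1{M^2}\sum_{i\ge2}\sum_{m,m'}\lambda_i^{|m-m'|}.$$
For $\lambda_i\ge0$, the inner sum is at most $2M/(1-\lambda_i)$ by the geometric series. For $\lambda_i<0$, it equals $M+2\sum_{k=1}^{M-1}(M-k)\lambda_i^k$. The terms alternate in sign and decrease in size, so it is at most $M\le2M/(1-\lambda_i)$. The right side is therefore at most $2\mathcal K/M$, and the triangle inequality completes the proof. ∎
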